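# In-Context Learning Is Transient under Plain SGD: Lifetime and Phase Transitions for Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained on data that can be fit either from the context or from memory often acquire *in-context learning* (ICL) and later lose it. Deriving this rise and fall from unregularized gradient training of an attention model has been an open problem. We solve it for one softmax attention layer whose key–query matrix is trained by SGD from zero, on classification with many Gaussian classes. In the high-dimensional limit we compute the trajectory of the weights and locate three sharp transitions: memorization begins, memory overrides the context, and ICL accuracy falls to chance. The lifetime of ICL is the reciprocal of the Bayes risk, to leading exponential order. We also show that weight decay makes ICL permanent when its strength exceeds the Bayes risk on this scale, and that the ICL weights survive when the query is an exact copy of a context example.

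## 1 Introduction

A trained Transformer can predict from the examples in its prompt, an ability called *in-context learning* (ICL) (Brown et al., 2020). It can also predict from associations stored in its parameters, which is called *in-weights learning* (IWL). S. Chan et al. (2022) introduced a classification task on which both strategies work: every class has a fixed label, and every prompt contains an example from the class of the query.

On this task, Singh et al. (2023) discovered that ICL is *transient*. It emerges, suffices to fit the training data, and then disappears while the training loss continues to fall. No regularization is needed for this, and weight decay in fact prevents it. Singh et al. (2025) found that ICL is replaced by a form of IWL that selects the memorized label from among those in the context. They also found that ICL persists if the query exactly matches its context example.

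Existing models of this experiment build in the preference for IWL, through a gate between two given predictors (B. Chan et al., 2025), a penalty on the attention head (Nguyen and Reddy, 2025), or an offset in a postulated loss (Singh et al., 2025). This leaves a basic question.

> *Does plain gradient training of an attention model provably create ICL and then destroy it? If so, when?*

**Our contributions.** We answer both questions for one softmax attention layer. There are $K\gg d$ Gaussian classes in $\mathbb R^d$, with noise variance $\sigma^2\asymp 1/d$ per coordinate. After $T$ steps of size $\eta$, the relevant measure of time is $\tau=\sigma^2\log(\eta T)$.

- We show that ICL alone attains exponentially small risk, but with an exponent $\tau_1$ strictly below the Bayes exponent $1/4$. ICL compares the query with a noisy example, whereas IWL compares it with a stored mean.
- We compute the limit of the SGD iterates. The ICL weights grow until time $\tau_1$ and then shrink. At a time $\tau_2\in(\tau_1,1/4)$, the model switches to memory whenever memory and context disagree. At time $1/4$, ICL accuracy drops from one to chance. These statements concern the last iterate and hold for every batch size.
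- We prove counterparts of both interventions above. Weight decay has a sharp threshold for making ICL permanent, and exact copies keep the ICL weights large after time $1/4$.

**Paper organization.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 compares the risks of the two strategies. Section 5 describes the training dynamics, Section 6 treats persistence, and Section 7 discusses limitations. All proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\langle\cdot,\cdot\rangle$ for its inner product. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. Limits are taken as $d\to\infty$, and $o_P(1)$ denotes convergence to zero in probability. Positive constants $c,C$ do not depend on $d$ and may change between lines.

## 2 Related Works

**Empirical results on transience.** Our task and tests are modeled on those of S. Chan et al. (2022) and Singh et al. (2023, 2025). Park et al. (2025) and Wurgaft et al. (2025) study related transitions by describing a trained network as a mixture of idealized predictors. We instead derive the transitions from the training algorithm.

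**Models of transience.** B. Chan et al. (2025) prove regret bounds for a gate between a tabular predictor and an in-context predictor. They argue that ICL fades when IWL is asymptotically more accurate. Singh et al. (2025) simulate a toy loss that includes such an advantage and a competition term. We derive the advantage from the data, and prove its consequences within a single attention matrix.

Nguyen and Reddy (2025) give an approximate analysis of a two-parameter attention head added to an MLP. Their account of transience requires a penalty on the head. Turnbull and Simon (2026) obtain transience without a penalty for kernel machines on in-context regression, using an approximate eigendecomposition. Musat et al. (2026) prove the existence of a low-dimensional invariant manifold for attention models, and use it to study how data statistics affect ICL and IWL. To our knowledge, no earlier work proves both the emergence and the disappearance of ICL along an unregularized gradient trajectory of an attention layer, or determines when the transitions occur.

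**Gradient methods on logistic losses.** Our layer has the form of a matching network (Vinyals et al., 2016). Its loss is convex in the key–query matrix, as in Li et al. (2024). We use the comparator method for logistic regression (Ji and Telgarsky, 2019) and the last-iterate argument of Shamir and Zhang (2013). Versions of the latter for smooth losses appear in Attia et al. (2025) and Garrigos et al. (2025). Ji et al. (2020) relate the limiting direction of gradient descent to the regularization path. Here we need the intermediate iterates, because ICL is absent from the limit. We find them by combining exponential tilting with a chaining argument that resembles the catching-up scheme of Moreau (1977).

## 3 Preliminaries

**Data.** Fix a context length $N\ge2$ and a noise level $\nu>0$, and put $\sigma^2=\nu/d$. There are $K$ classes, whose means $\mu_1,\dots,\mu_K\in\mathbb R^d$ are unit vectors. Let $\bar\mu$ be their average, and let $M\in\mathbb R^{K\times d}$ have rows $(\mu_k-\bar\mu)^\top$.

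**Assumption 3.1 (Many well-spread classes).** We have $K/d\to\infty$, $\log K=o(d)$, and
$$\max_{k\ne l}|\mu_k^\top\mu_l|\to0,\qquad \Big\|\frac dK\sum_k\mu_k\mu_k^\top-I\Big\|_{\rm op}\to0,\qquad d\|\bar\mu\|^2\to0 .$$

For independent uniform means on the sphere, these three quantities are of order $\sqrt{\log K/d}$, $\sqrt{d/K}$ and $d/K$ in probability, by standard concentration bounds (Vershynin, 2018). The assumption is in force throughout.

A training prompt is generated as follows. Draw distinct classes $k_1,\dots,k_N$ and a position $J\in\{1,\dots,N\}$ uniformly. The context examples, their labels and the query are
$$x_j=\mu_{k_j}+\sigma\xi_j,\qquad y_j=k_j,\qquad x=\mu_{k_J}+\sigma\xi,$$
where $\xi_1,\dots,\xi_N,\xi$ are independent standard Gaussian vectors. The target is $y_J$.

**A softmax attention layer.** The $j$th token is $h_j=(x_j,e_{y_j})\in\mathbb R^{d+K}$, where $e_y$ is the one-hot code of $y$. The trainable key–query matrix $W=(A,U)$ stacks a block $A\in\mathbb R^{d\times d}$ on a block $U\in\mathbb R^{K\times d}$ with rows $u_k^\top$. The scores and attention weights are
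$$z_j=h_j^\top Wx=x_j^\top Ax+u_{y_j}^\top x,\qquad p_j=\frac{e^{z_j}}{\sum_ie^{z_i}}.$$
The layer copies labels, so it outputs $y_j$ with probability $p_j$. The block $A$ can perform ICL by comparing examples with the query. The block $U$ can perform IWL by recalling which label fits the query. The risk is
$$\mathcal R(W)=\mathbb E[-\log p_J].$$

**Training.** Starting from $W_0=0$, we run
$$W_{t+1}=W_t-\eta\big(\nabla\widehat{\mathcal R}_t(W_t)+\lambda W_t\big).$$
Here $\widehat{\mathcal R}_t$ is the average loss on a fresh batch of any size, and the constant stepsize satisfies $\eta=o(d^{-3})$. Except in Theorem 6.1, $\lambda=0$. A sequence of times $T=T_d$ has *exponent* $\tau\in[0,\infty)$ if $\sigma^2\log(\eta T)\to\tau$.

**Three tests.** Each test modifies a training prompt. The accuracy of $W$ on a test is $\mathbb E\,p_J$.

- The *ICL test* replaces the labels by $N$ distinct labels, drawn uniformly and independently of the prompt. Memory is useless on this test.
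- The *IWL test* replaces each $x_j$ by an example from an independent uniform class. Comparing examples is useless on this test. It corresponds to the context-constrained IWL test of Singh et al. (2025).
- The *flip test* shifts the labels cyclically by one position. Accuracy one means that the model follows the context, even though memory suggests another label.

## 4 The Advantage of Memorization

Consider weights of the form $\sigma^{-2}(aI,bM)$, with ICL strength $a$ and IWL strength $b$. Our results are expressed through the function
$$\Lambda(a,b)=\frac12-\frac{s^2+(1-s)^2}{2D}+\frac\nu2\log D,\qquad s=a+b,\quad D=1-2a^2,$$
defined for $|a|<1/\sqrt2$. Its partial derivatives are
$$\Lambda_a=\frac{1-2s}D-\frac{2a\,(s^2+(1-s)^2)}{D^2}-\frac{2\nu a}D,\qquad \Lambda_b=\frac{1-2s}D. \tag{4.1}$$

**Lemma 4.1.** *The function $\Lambda$ is strictly concave. For $b\in[0,1/2]$, let $\alpha(b)$ maximize $\Lambda(\cdot,b)$ and let $g(b)$ be the maximum. Both functions are continuous. The function $\alpha$ decreases strictly to $\alpha(1/2)=0$, and $g$ increases strictly from $\tau_1:=g(0)>0$ to $g(1/2)=1/4$. Moreover, $\Lambda_b(\alpha(b),b)>0$ for $b<1/2$.*

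The lemma defines a continuous path with $\Lambda(a(\tau),b(\tau))=\tau$.

- **Phase I**, $0<\tau\le\tau_1$. Here $b(\tau)=0$, and $a(\tau)\in(0,\alpha(0)]$ solves $\Lambda(a,0)=\tau$.
- **Phase II**, $\tau_1<\tau<1/4$. Here $b(\tau)=g^{-1}(\tau)$ and $a(\tau)=\alpha(b(\tau))$.

In Phase II, $a$ decreases to zero and $b$ increases from zero. Let $\tau_2\in(\tau_1,1/4)$ be the unique time at which they are equal. For $\nu=1$, we have $\tau_1\approx0.09$ and $\tau_2\approx0.17$.

Let $\mathcal R^*$ be the Bayes risk, the least cross-entropy of any predictor.

**Theorem 4.2 (Risk gap).**

1. *The Bayes risk is attained at $W^*=\sigma^{-2}(0,M)$ and equals $e^{-(1/4+o(1))/\sigma^2}$. For large $d$ and every $W=(A,U)$,*
$$\mathcal R(W)-\mathcal R^*\ge c\,\mathcal R^*\min\{1,\sigma^6\|A\|^2\}.$$
2. *Without memorization, the best risk is $\inf_A\mathcal R(A,0)=e^{-(\tau_1+o(1))/\sigma^2}$. For $\tau\in(\tau_1,1/4)$, any weights with risk at most $e^{-(\tau-o(1))/\sigma^2}$ satisfy $\sigma^2\langle U,M\rangle/K\ge b(\tau)-o(1)$.*
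3. *Any predictor, of any architecture, whose risk is at most $\mathcal R^*+e^{-(N+2)/\sigma^2}$ has ICL accuracy $1/N+o(1)$.*

The proof is in Appendix B. ICL solves the training task up to an exponentially small error, so its disadvantage is practically invisible in training accuracy. It is nevertheless enough to decide the outcome of long training.

## 5 SGD Learns and Then Forgets ICL

Our main theorem shows that SGD memorizes only as much as its current risk requires.

**Theorem 5.1 (Limiting trajectory).** *Let $T$ have exponent $\tau$.*

1. *If $\tau\in(0,1/4)$ and $\tau\ne\tau_1$, then in probability*
$$\frac1d\big\|\sigma^2A_T-a(\tau)I\big\|_*\to0,\qquad \frac1K\big\|\sigma^2U_T-b(\tau)M\big\|^2\to0 .$$
2. *If $\tau>1/4$, then $\|A_T\|^2/d\to0$ in probability.*

Thus a typical singular value of $A_T$ starts at zero, grows to order $d$, and returns to $o(1)$. The two-parameter form of the limit is a conclusion of the theorem: SGD trains every entry of $W$, and the class means need not have any exact symmetry.

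**Theorem 5.2 (Emergence and transience).** *Let $\eta T/d\to\infty$, and let $T$ have exponent $\tau$. Then $\mathbb E\mathcal R(W_T)\to0$, and the accuracies of $W_T$ have the following limits in probability.*

| Time | ICL test | Flip test | IWL test |
|---|---|---|---|
| $0\le\tau\le\tau_1$ | $1$ | $1$ | no claim |
| $\tau_1<\tau<\tau_2$ | $1$ | $1$ | $1$ |
| $\tau_2<\tau<1/4$ | $1$ | $0$ | $1$ |
| $\tau>1/4$ | $1/N$ | $0$ | $1$ |

*At $\tau=\tau_2$, the ICL and IWL accuracies also tend to one.*

ICL is present as soon as $\eta T\gg d$, and it lasts until $\eta T=(1/\mathcal R^*)^{1+o(1)}$. The order of events agrees with the experiments of Singh et al. (2025), including a period in which the two strategies coexist. Between $\tau_2$ and $1/4$, the model can still learn from the context, but ignores it when it contradicts memory.

The proofs are in Appendices C and D. Their main tool is Lemma A.2, which places all weights of risk at most $e^{-\tau/\sigma^2}$ in an approximate half-space through the corresponding point of the path. SGD does not move appreciably away from points slightly further along the path. Together, these facts show that advancing a distance $\delta$ along the path adds at most $\delta^2$ to the squared tracking error. The total error therefore vanishes as the path is subdivided.

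## 6 When ICL Persists

**Weight decay.** We now apply the same penalty to every entry of $W$.

**Theorem 6.1 (Threshold for weight decay).** *Let $\lambda>0$ satisfy $\lambda d\to0$ and $\sigma^2\log(1/\lambda)\to\tau_\lambda\in[0,\infty)$.*

1. *If $\tau_\lambda<1/4$, the ICL accuracy of $W_T$ tends to one in probability for every sequence $T$ with $\eta\lambda T\to\infty$, however fast it grows.*
2. *If $\tau_\lambda>1/4$, it tends to $1/N$ in probability for every $T$ of exponent greater than $1/4$.*

Even exponentially weak weight decay can therefore preserve ICL, in agreement with the effect observed by Singh et al. (2023). The reason is that ICL costs squared norm proportional to $d$, while memorization costs squared norm proportional to $K$.

**Exact copies.** The gap in Theorem 4.2 comes from the independence of the noise in $x$ and $x_J$. Removing this independence changes the conclusion of Theorem 5.1(2).

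**Theorem 6.2.** *Train with $\lambda=0$ on prompts in which $x=x_J$. There is $c_\nu>0$ such that, for every $T$ of exponent $\tau>1/4$,*
$$\frac{\sigma^2\operatorname{tr}A_T}{d}\ge\frac{\min\{\tau-1/4,\ c_\nu\}}{\nu}-o_P(1).$$

The average eigenvalue of $A_T$ thus remains at least of order $d$. This theorem concerns the weights, and we do not claim a limit for the test accuracies in this case. Both proofs are in Appendix E.

## 7 Concluding Remarks

We have derived the emergence and disappearance of ICL from SGD on one attention layer. ICL comes first because one small matrix serves all classes. It disappears because stored means are less noisy than context examples. Several questions remain.

**Deeper models.** Our layer has a merged key–query matrix and fixed values, and each example shares a token with its label. Theorem 4.2 does not depend on the optimizer or on a factorization of $W$, but the trajectory analysis uses convexity. The transition times for a two-layer Transformer remain open.

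**Finite data and exact ties.** We train on fresh Gaussian examples, so IWL has a positive, exponentially small advantage. On a finite dataset, both strategies may drive the loss to zero. B. Chan et al. (2025) raise this case, and our theorems do not cover it.

**The number of classes.** Under Assumption 3.1, the exponents do not depend on $K$. Explaining the slower decay observed with more classes would require the subexponential factors.

## A Notation and Reduction to Pairs

Write $\operatorname{avg}$ for the average over ordered pairs $k\ne l$, and put $\delta=\mu_k-\mu_l$. Under the law $P_{kl}$, the vectors
$$x\sim\mathcal N(\mu_k,\sigma^2I),\qquad v\sim\mathcal N(\delta,2\sigma^2I)$$
are independent. They represent the query and the difference between its matching example and one other example. The margin is
$$m_W=v^\top Ax+(u_k-u_l)^\top x,$$
which is linear in $W$. Let $\phi(y)=\log(1+e^{-y})$. Since $-\log p_J=\log(1+\sum_{j\ne J}e^{z_j-z_J})$,
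$$\operatorname{avg}\mathbb E_{P_{kl}}\phi(m_W)\le\mathcal R(W)\le(N-1)\operatorname{avg}\mathbb E_{P_{kl}}\phi(m_W).\tag{A.1}$$

In training and in all three tests, each label is marginally uniform. Each example and the query have second moment matrix of operator norm $O(1/d)$. The singular value decomposition and Cauchy–Schwarz therefore give, for every fixed $(A,U)$,
$$\mathbb E|x_j^\top Ax|\le C\|A\|_*/d,\qquad \mathbb E|u_{y_j}^\top x|\le C\|U\|/\sqrt K.\tag{A.2}$$

We write $V_\tau=\sigma^{-2}(a(\tau)I,b(\tau)M)$, and note that $\|M\|^2/K=1-\|\bar\mu\|^2\to1$. Two general tools, Lemmas F.1 and F.2, are proved at the end.

**Proof of Lemma 4.1.** With $r=1/2-s$,
$$\Lambda=\frac12-\frac1{4D}-\frac{r^2}D+\frac\nu2\log D.$$
The function $r^2/D$ is convex in $(r,D)$ and nonincreasing in $D$, and $D$ is concave in $a$. Hence $\Lambda$ is concave. The logarithm gives $\Lambda_{aa}<0$ and strict concavity along lines on which $a$ varies. The term $r^2/D$ gives strict concavity along the remaining lines.

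The unique maximum is $\Lambda(0,1/2)=1/4$, and $\Lambda\to-\infty$ as $D\to0$. Thus $\alpha$ is well defined, and it is smooth by the implicit function theorem. The function $g$ is strictly concave with maximum at $1/2$, so it is strictly increasing on $[0,1/2]$.

For $b<1/2$, we have $\Lambda_a(0,b)=1-2b>0$. Hence $\alpha(b)>0$ and $g(0)>\Lambda(0,0)=0$. At $a=\alpha(b)$, the equation $\Lambda_a=0$ forces $1-2s>0$, so $\Lambda_b>0$. Finally, since $s\ge a>0$,
$$\Lambda_{ab}=-\frac{2(D-2a+4as)}{D^2}\le-\frac{2(1-2a+2a^2)}{D^2}<0.$$
Therefore $\alpha'=-\Lambda_{ab}/\Lambda_{aa}<0$. ∎

**Lemma A.1 (Exponential tilt).** *For $V=\sigma^{-2}(aI,bM)$ with $|a|<1/\sqrt2$,*
$$-\sigma^2\log\mathbb E_{P_{kl}}e^{-m_V}=\Lambda(a,b)-\frac{s(1-s)}D\,\mu_k^\top\mu_l.$$
*Under the probability measure proportional to $e^{-m_V}P_{kl}$,*
$$x\sim\mathcal N\Big(\bar x,\frac{\sigma^2}DI\Big),\qquad v\mid x\sim\mathcal N(\delta-2ax,\,2\sigma^2I),\qquad\text{where }\ \bar x=\frac{(1-s)\mu_k+s\mu_l}D.$$

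*Proof.* We have $m_V=\sigma^{-2}(av+b\delta)^\top x$. Completing the square in $v$ gives its conditional law and leaves the factor $\exp(\sigma^{-2}(a^2\|x\|^2-s\delta^\top x))$. Its product with the density of $x$ is
$$(2\pi\sigma^2)^{-d/2}\exp\Big(-\frac{D\|x-\bar x\|^2+1-D\|\bar x\|^2}{2\sigma^2}\Big).$$
Integrate over $x$ and use $\sigma^2d=\nu$. ∎

Since $\phi(y)\le e^{-y}$, this lemma and (A.1) give, for $\tau\in(0,1/4)$,
$$\mathcal R(V_\tau)\le e^{-(\tau-o(1))/\sigma^2}.\tag{A.3}$$

**Lemma A.2 (Supporting inequality).** *Fix $\tau\in(0,1/4)\setminus\{\tau_1\}$, and evaluate $a,b,D,\Lambda_a,\Lambda_b$ on the path at $\tau$. Let $\epsilon_d\to0$. For every sufficiently small fixed $\theta>0$, the following holds uniformly over all $W$ with $\mathcal R(W)\le e^{-(\tau-\epsilon_d)/\sigma^2}$. With $(\tilde A,\tilde U)=\sigma^2(W-V_\tau)$,*
$$\Lambda_a\frac{\operatorname{tr}\tilde A}d+\Lambda_b\frac{\langle\tilde U,M\rangle}{K-1}\ \ge\ \frac{\nu\theta}{2D}\,\frac{\|\tilde A\|_*}d-\frac{\nu\theta^2}{4D}-o(1).$$

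*Proof.* **Step 1: perturb the tilt.** Choose an orthogonal matrix $S$ with $\operatorname{tr}(S^\top\tilde A)=\|\tilde A\|_*$. For each pair, define a law $Q$ by
$$x\sim\mathcal N(\bar x,\sigma^2I/D),\qquad v\mid x\sim\mathcal N\big(\delta-2ax-\theta S(x-\bar x),\,2\sigma^2I\big).$$
For arbitrary weights $(A',U')$,
$$\mathbb E_Q\,m_{(A',U')}=(\delta-2a\bar x)^\top A'\bar x-\frac{\nu}{dD}\big(2a\operatorname{tr}A'+\theta\operatorname{tr}(S^\top A')\big)+(u'_k-u'_l)^\top\bar x.\tag{A.4}$$
The divergence of $Q$ from the tilt in Lemma A.1 is $\theta^2\mathbb E\|x-\bar x\|^2/(4\sigma^2)=\theta^2d/(4D)$. Hence
$$\sigma^2\,\mathrm{KL}(Q\|P_{kl})=\frac{\nu\theta^2}{4D}-\sigma^2\mathbb E_Q\,m_{V_\tau}+\tau+o(1).\tag{A.5}$$
Here and below, the errors are uniform in the pair and in $S$.

**Step 2: bound each mean margin.** By (A.4), (4.1) and the near-orthogonality of the means,
$$\sigma^2\mathbb E_Q\,m_{V_\tau}\ge a\Lambda_a+b\Lambda_b-\nu a\theta/D-o(1).$$
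For $\tau<\tau_1$, we have $a\Lambda_a>0$ and $b=0$. For $\tau>\tau_1$, we have $\Lambda_a=0$ and $b\Lambda_b>0$. So for small $\theta$, the right side exceeds $\nu\theta^2/(4D)$ by a positive constant.

Apply Lemma F.1 to $m_W$ with $\rho=K^2e^{-(\tau-\epsilon_d)/\sigma^2}$, which is admissible by (A.1). In coordinates that make $P_{kl}$ standard, $Q$ has mean of norm $O(\sqrt d)$ and covariance of bounded operator norm. Thus $\varsigma=O(\sqrt d)$ in that lemma. By (A.5) and $\log K=o(d)$, its threshold $y$ satisfies
$$\sigma^2y=\sigma^2\mathbb E_Q\,m_{V_\tau}-\frac{\nu\theta^2}{4D}+o(1)>0.$$
The lemma gives $\mathbb E_Q\,m_W\ge y$, that is,
$$\mathbb E_Q\,m_{(\tilde A,\tilde U)}\ge-\frac{\nu\theta^2}{4D}-o(1).\tag{A.6}$$

**Step 3: average over pairs.** Assumption 3.1 gives $\operatorname{avg}\mu_k\mu_k^\top=I/d+o(1/d)$ and $\operatorname{avg}\mu_k\mu_l^\top=o(1/d)$ in operator norm. Consequently,
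$$\operatorname{avg}\,(\delta-2a\bar x)^\top\tilde A\bar x=\Big(\Lambda_a+\frac{2\nu a}D\Big)\frac{\operatorname{tr}\tilde A}d+o(1)\frac{\|\tilde A\|_*}d.$$
Exchanging $k$ and $l$ in the term containing $\tilde u_l$ gives
$$\operatorname{avg}\,(\tilde u_k-\tilde u_l)^\top\bar x=\Lambda_b\operatorname{avg}\tilde u_k^\top(\mu_k-\mu_l)=\Lambda_b\frac{\langle\tilde U,M\rangle}{K-1}.$$
Substitute (A.4) into (A.6) and average. The error $o(1)\|\tilde A\|_*/d$ is absorbed by half of the term $\nu\theta\|\tilde A\|_*/(dD)$. ∎

## B Proof of Theorem 4.2

**Step 1: compute the Bayes risk.** The means have equal norms, so the posterior probability $p_j^*$ of $J=j$ is proportional to $\exp(\mu_{y_j}^\top x/\sigma^2)$. This is the output of $W^*$.

Under $P_{kl}$, the Bayes margin $m^*=\delta^\top x/\sigma^2$ has law $\mathcal N(\omega/2,\omega)$, where $\omega=\|\delta\|^2/\sigma^2=(2+o(1))/\sigma^2$. Its density is
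$$\varphi_{kl}\,e^{y/2-y^2/(2\omega)},\qquad \varphi_{kl}=(2\pi\omega)^{-1/2}e^{-\omega/8}.$$
The function $e^{y/2}\phi(y)$ is integrable, so $\mathbb E\phi(m^*)\le C\varphi_{kl}$. The event $B=\{|m^*|\le1\}$ has probability at least $c\varphi_{kl}$. By (A.1),
$$\mathcal R^*\asymp\operatorname{avg}\varphi_{kl}=e^{-(1/4+o(1))/\sigma^2}.$$

**Step 2: bound the cost of using the examples.** The excess risk equals $\mathbb E\,\mathrm{KL}(p^*\|p)$. Let $\mathrm{kl}(m^*,m)$ be the divergence between Bernoulli laws with logits $m^*$ and $m$. The chain rule, applied to positions $1$ and $2$, gives
$$\mathrm{KL}(p^*\|p)\ge p_1^*\,\mathrm{kl}(z_1^*-z_2^*,\,z_1-z_2).$$
Since $p_1^*$ is the posterior probability of $J=1$,
$$\mathcal R(W)-\mathcal R^*\ge\frac1N\operatorname{avg}\mathbb E_{P_{kl}}\mathrm{kl}(m^*,m_W).\tag{B.1}$$
The function $\mathrm{kl}(m^*,\cdot)$ is convex, is minimized at $m^*$, and has second derivative bounded below on $[-2,2]$. On $B$, it is therefore at least $c\min\{1,(m_W-m^*)^2\}$. Given $x$, the margin $m_W$ is Gaussian with variance $2\sigma^2\|Ax\|^2$. So on $B$,
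$$\mathbb E[\mathrm{kl}(m^*,m_W)\mid x]\ge c\min\{1,\sigma^2\|Ax\|^2\}.$$

Conditionally on $B$, write
$$x=\mathbb E[x\mid B]+(m^*-\mathbb E[m^*\mid B])\frac{\sigma^2\delta}{\|\delta\|^2}+\sigma\Pi\xi,$$
where $\Pi$ projects orthogonally to $\delta$. The last two terms are independent and centered. The conditional law of $m^*$ is supported on $[-1,1]$ and has variance at least $c$. Thus the conditional covariance of $x$ is at least $c\sigma^4I$, and
$$\mathbb E[\|Ax\|^2\mid B]\ge c\sigma^4\|A\|^2.$$
After multiplication by $A$, the three terms are orthogonal in $L^2$, and each has $L^4$ norm at most $C$ times its $L^2$ norm. The same comparison therefore holds for $Ax$. By the Paley–Zygmund inequality, $\|Ax\|^2\ge c\sigma^4\|A\|^2$ with conditional probability at least $c$. Inserting this in (B.1) and using Step 1 proves part 1.

**Step 3: show that memorization is necessary.** For $\tau\in(\tau_1,1/4)$, we have $\Lambda_a=0<\Lambda_b$. Letting $\theta\downarrow0$ in Lemma A.2 gives $\liminf\langle\tilde U,M\rangle/K\ge0$, which is the stated bound on $U$. Since $b(\tau)>0$, weights with $U=0$ cannot achieve a risk exponent above $\tau_1$ along any subsequence. By (A.3), $V_{\tau_1}$ achieves $\tau_1$. This proves part 2.

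**Step 4: treat arbitrary predictors.** Fix $\epsilon>0$. Let $E$ be the set of prompts on which the predictor and the Bayes predictor differ by more than $\epsilon$ in total variation. By Pinsker's inequality, $E$ has training probability at most $e^{-(N+2)/\sigma^2}/(2\epsilon^2)$. Conditioning on the labels and on $J$ increases this bound by at most a factor $NK^N=e^{o(d)}$.

Condition an ICL test prompt on its classes, labels and $J$. Its law differs from the training law with the same labels and $J$ by shifts of $N+1$ Gaussian means. Under the test law, the log likelihood ratio has mean at most $(N+1+o(1))/\sigma^2$ and variance $O(d)$. It is therefore below $(N+3/2)/\sigma^2$ with probability $1-o(1)$, and $E$ has test probability $o(1)$.

The Bayes predictor reads only the labels and the query. On the ICL test these are independent of $J$, so its accuracy is $1/N$. Letting $\epsilon\downarrow0$ proves part 3. ∎

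## C Proof of Theorem 5.1

**Step 1: bound the risk.** Let $T$ have exponent $\tau\in(0,1/4)$. We have $\|V_\tau\|^2=e^{o(d)}$. Apply (F.2) with $n=T$ and $V=V_\tau$, and use (A.3), to get
$$\mathbb E\mathcal R(W_T)\le e^{-(\tau-o(1))/\sigma^2}.\tag{C.1}$$
By Markov's inequality, $\mathcal R(W_T)$ is at most $d$ times this bound with probability at least $1-1/d$. For $\tau\ne\tau_1$, Lemma A.2 applies on that event.

**Step 2: compare with the path.** Work within one of the open intervals $(0,\tau_1)$ and $(\tau_1,1/4)$. On the first, set $q=d$ and $\gamma=a$. On the second, set $q=K$ and $\gamma=b$. In both cases, $\gamma$ increases continuously from zero. Since $d/K\to0$, for $\tau,\tau'$ in the same interval,
$$\frac{\sigma^4}q\|V_\tau\|^2\to\gamma(\tau)^2,\qquad \frac{\sigma^4}q\|V_\tau-V_{\tau'}\|^2\to(\gamma(\tau)-\gamma(\tau'))^2.$$
Define the tracking error
$$\mathcal E(\tau)=\sup_T\ \limsup_{d\to\infty}\frac{\sigma^4}q\,\mathbb E\|W_T-V_\tau\|^2,$$
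where the supremum is over sequences of exponent $\tau$.

Let $T$ be such a sequence and let $T'\le T$. Apply (F.1) with $V=V_{\tau''}$, where $\tau''>\tau$ lies in the same interval. Its additive term tends to zero by (A.3). The triangle inequality in $L^2$, followed by $\tau''\downarrow\tau$, yields
$$\limsup\frac{\sigma^4}q\mathbb E\|W_T-V_\tau\|^2\le\limsup\frac{\sigma^4}q\mathbb E\|W_{T'}-V_\tau\|^2.\tag{C.2}$$
Taking $T'=0$ gives
$$\mathcal E(\tau)\le\gamma(\tau)^2.\tag{C.3}$$

**Step 3: control the cross term.** Now let $T'$ have exponent $\tau'<\tau$ in the same interval. Put $(\tilde A,\tilde U)=\sigma^2(W_{T'}-V_{\tau'})$ and
$$X=\frac{\sigma^4}q\langle W_{T'}-V_{\tau'},\,V_\tau-V_{\tau'}\rangle=(a(\tau)-a(\tau'))\frac{\operatorname{tr}\tilde A}q+(b(\tau)-b(\tau'))\frac{\langle\tilde U,M\rangle}q.$$
By (C.3), $\mathbb E(\|\tilde A\|^2+\|\tilde U\|^2)=O(q)$, and $X$ is bounded in $L^2$. We claim that its negative part tends to zero in probability.

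- On the first interval, the second term of $X$ is zero. Also, $\langle\tilde U,M\rangle/(K-1)$ is $O(\sqrt{d/K})$ in $L^2$. Since $\Lambda_a>0$, Lemma A.2 at $\tau'$ with arbitrarily small $\theta$ gives $\operatorname{tr}\tilde A/d\ge-o_P(1)$.
- On the second interval, $\operatorname{tr}\tilde A/K$ is $O(\sqrt{d/K})$ in $L^2$. Since $\Lambda_a=0<\Lambda_b$, the same lemma gives $\langle\tilde U,M\rangle/K\ge-o_P(1)$.

This proves the claim, and uniform integrability gives $\liminf\mathbb EX\ge0$. Expanding the right side of (C.2) around $V_{\tau'}$, we obtain
$$\mathcal E(\tau)\le\mathcal E(\tau')+(\gamma(\tau)-\gamma(\tau'))^2.\tag{C.4}$$

**Step 4: subdivide the path.** Fix an integer $r$, and choose the times at which $\gamma$ equals $i\gamma(\tau)/r$ for $i=1,\dots,r$. Use (C.3) at the first time and (C.4) between consecutive times. This gives $\mathcal E(\tau)\le\gamma(\tau)^2/r$. Since $r$ is arbitrary, $\mathcal E(\tau)=0$.

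**Step 5: identify both blocks.** Now put $(\tilde A,\tilde U)=\sigma^2(W_T-V_\tau)$. On the first interval, $\mathcal E(\tau)=0$ proves both limits, because $\|\tilde A\|_*\le\sqrt d\,\|\tilde A\|$. On the second, it proves $\|\tilde U\|^2/K=o_P(1)$. The left side of Lemma A.2 is then $o_P(1)$, so
$$\|\tilde A\|_*/d\le\theta/2+o_P(1)$$
for every small $\theta>0$. This proves part 1.

**Step 6: pass the Bayes exponent.** Let $\tau>1/4$, and apply (F.2) with $n=T$ and $V=W^*$. Both $e^{-1/\sigma^2}$ and $\|W^*\|^2/(\eta T)$ are exponentially smaller than $\mathcal R^*$. Hence
$$\mathbb E\mathcal R(W_T)-\mathcal R^*=o(d^{-2})\,\mathcal R^*.$$
Theorem 4.2(1) gives $\mathbb E\min\{1,\sigma^6\|A_T\|^2\}=o(d^{-2})$. Since $\sigma^6=\nu^3/d^3$, Markov's inequality yields $\|A_T\|^2/d=o_P(1)$. ∎

## D Proof of Theorem 5.2

**Lemma D.1 (Relabeling).** *Let $H\to\infty$, and let random weights satisfy $\mathbb E\mathcal R(W)\le e^{-H/2}$ and $\mathbb E\|U\|^2=o(KH^2)$. Then their ICL and flip accuracies tend to one in probability.*

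*Proof.* By Markov's inequality, the loss on a fresh training prompt is at most $e^{-H/3}$ with probability $1-o(1)$. On that event, all margins $z_J-z_j$ with $j\ne J$ exceed $H/4$ for large $d$. Relabeling changes only the terms $u_{y_j}^\top x$. By (A.2), these are $o_P(H)$ both before and after relabeling. The new margins thus exceed $H/5$ with probability $1-o(1)$. ∎

**Case 1: $\tau=0$.** Put $H=\log(\eta T/d)$, so that $H\to\infty$ and $\sigma^2H\to0$. Take $V=(2HI,0)$, which corresponds to $a=2\sigma^2H$ and $b=0$. The exponent in Lemma A.1 is $a(1-o(1))$, uniformly over pairs. Therefore
$$\mathcal R(V)+e^{-1/\sigma^2}\le e^{-(2-o(1))H},\qquad \|V\|^2=4H^2d.\tag{D.1}$$
Inequality (F.2) gives $\mathbb E\mathcal R(W_T)=O(H^2e^{-H})$. Inequality (F.1) gives $\mathbb E\|U_T\|^2=O(H^2d)$. Lemma D.1 applies.

**Case 2: $\tau=\tau_1$.** Use (F.1) with $T'=0$ and $V=V_{\tau''}$, and let $\tau''\downarrow\tau_1$. Since $b(\tau'')\to0$, this gives $\sigma^4\mathbb E\|U_T\|^2/K\to0$. By (C.1), Lemma D.1 applies with $H=\tau_1/\sigma^2$.

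**Case 3: the other $\tau\in(0,1/4)$.** The risk tends to zero by (C.1). Theorem 5.1 and (A.2) show that, on each test,
$$\sigma^2z_j=a(\tau)\,x_j^\top x+b(\tau)(\mu_{y_j}-\bar\mu)^\top x+o_P(1).$$
By near-orthogonality of the means and independence of the noise, this equals
$$a(\tau)\,\mathbf 1\{x_j\text{ is drawn from class }k_J\}+b(\tau)\,\mathbf 1\{y_j=k_J\}+o_P(1).$$
Accidental coincidences of classes or labels have probability $O(1/K)$. On the ICL test, position $J$ has limiting score $a(\tau)$ and the others have zero. On the IWL test, position $J$ has $b(\tau)$ and the others have zero. On the flip test, position $J$ has $a(\tau)$, one other position has $b(\tau)$, and the rest have zero. Since $\sigma^{-2}\to\infty$, the softmax concentrates on the largest limiting score whenever it is unique.

**Case 4: $\tau>1/4$.** The risk tends to zero by Step 6 of Appendix C. By Theorem 5.1(2) and (A.2), $x_j^\top A_Tx=o_P(1)$ in training and on all tests. We may therefore replace $W_T$ by $(0,U_T)$, which reads only the labels and the query. Its ICL accuracy is exactly $1/N$, because these are independent of $J$ on that test.

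On training prompts, this model gives the label $k_J$ probability $1-o_P(1)$. Its distribution over labels is unchanged when the examples are replaced or the labels are permuted. Its IWL accuracy thus tends to one, and its flip accuracy tends to zero. ∎

## E Proofs of Theorems 6.1 and 6.2

### E.1 Proof of Theorem 6.1

For part 2, $\lambda\|W^*\|^2$ is exponentially smaller than $\mathcal R^*$. Step 6 of Appendix C and Case 4 of Appendix D then apply without further change. We prove part 1, using the function $F$ of Lemma F.2.

**Step 1: obtain a bound for all late times.** We claim that, for deterministic $V$ with $\|V\|\ge1$,
$$\mathbb EF(W_T)\le(1+o(1))F(V).\tag{E.1}$$
If $\eta T\le\lambda^{-4}$, use (F.2) with $n=T$ and note that $\|V\|^2/(\eta T)=o(\lambda\|V\|^2)$.

Otherwise, take $n=\lceil\lambda^{-4}/\eta\rceil$. The loss gradients are uniformly bounded in $L^2$, as the proof of Lemma F.2 shows. The contraction by $1-\eta\lambda$ then gives $\mathbb E\|W_t\|^2\le C/\lambda^2$ for all $t$. The last term of (F.2) is at most $C\lambda^2+\lambda^4\|V\|^2=o(\lambda\|V\|^2)$. In both cases $\log(\eta n)=O(d)$, which proves (E.1).

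**Step 2: treat $\tau_\lambda=0$.** Take $H=\log(1/(\lambda d))$ and $V=(2HI,0)$. By (D.1) and (E.1), $\mathbb EF(W_T)=O(H^2e^{-H})$. This bounds the risk and gives $\mathbb E\|U_T\|^2=O(H^2d)$. Lemma D.1 applies.

**Step 3: treat $0<\tau_\lambda<1/4$.** For $\tau''\in(\tau_\lambda,1/4)$, (A.3) gives $F(V_{\tau''})=(1+o(1))\lambda\|V_{\tau''}\|^2/2$. Apply (E.1) and let $\tau''\downarrow\tau_\lambda$. With $b=b(\tau_\lambda)$, we obtain
$$\mathbb E\mathcal R(W_T)\le e^{-(\tau_\lambda-o(1))/\sigma^2},\qquad \limsup\frac{\sigma^4}K\mathbb E\|U_T\|^2\le b^2.$$
If $\tau_\lambda\le\tau_1$, then $b=0$ and Lemma D.1 applies with $H=\tau_\lambda/\sigma^2$.

Otherwise, put $\tilde U=\sigma^2U_T-bM$ and $X=\langle\tilde U,M\rangle/K$. The variable $X$ is bounded in $L^2$, so Lemma A.2 gives $\liminf\mathbb EX\ge0$. Hence
$$\frac1K\mathbb E\|\tilde U\|^2=\frac{\sigma^4}K\mathbb E\|U_T\|^2-b^2-2b\,\mathbb EX+o(1)\to0.$$
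Step 5 of Appendix C now gives $\|\sigma^2A_T-a(\tau_\lambda)I\|_*/d=o_P(1)$. Since $a(\tau_\lambda)>0$, Case 3 of Appendix D completes the proof. ∎

### E.2 Proof of Theorem 6.2

The pair law now consists of independent vectors $x\sim\mathcal N(\mu_k,\sigma^2I)$ and $x'\sim\mathcal N(\mu_l,\sigma^2I)$. The margin is
$$m_W=(x-x')^\top Ax+(u_k-u_l)^\top x.$$
Inequality (A.1) and Lemma F.2 hold with the same proofs.

**Step 1: beat the exponent $1/4$.** Take $V=\sigma^{-2}(aI,\frac{1-a}2M)$ and $D'=1+2a-a^2$. Integrating first over $x'$ and then over $x$ gives
$$-\sigma^2\log\mathbb Ee^{-m_V}=\frac12-\frac{(1+a)^2}{4D'}+\frac\nu2\log D'+o(1).$$
The limit equals $1/4$ at $a=0$ and has derivative $\nu$ there. Fix a small $a>0$ at which it equals $1/4+c_\nu$, with $0<c_\nu<3/4$. Put $\tau'=\min\{\tau,1/4+c_\nu\}$. By (F.2) and Markov's inequality, $\mathcal R(W_T)\le e^{-(\tau'-o(1))/\sigma^2}$ with probability $1-o(1)$.

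**Step 2: move the query to the midpoint.** Let $Q$ shift the mean of $x$ to $\bar x=(\mu_k+\mu_l)/2$. Its divergence from the pair law is $(1/4+o(1))/\sigma^2$. On the event in Step 1, Lemma F.1 gives
$$\mathbb E_Q\,m_{W_T}=\tfrac12\delta^\top A_T\bar x+\sigma^2\operatorname{tr}A_T+(u_k-u_l)^\top\bar x\ \ge\ \frac{\tau'-1/4-o(1)}{\sigma^2}.$$
Average this inequality with the one for the pair $(l,k)$. The first and third terms cancel. The result follows from $\sigma^2=\nu/d$. ∎

## F Technical Lemmas

**Lemma F.1 (Change of measure).** *Let $P$ and $Q$ be nondegenerate Gaussian laws, and let $m$ be a polynomial of degree at most two with $\mathbb E_P\phi(m)\le\rho$. Let $\varsigma^2$ be the variance of $\log(dQ/dP)$ under $Q$. If*
$$y:=\log(1/\rho)-\mathrm{KL}(Q\|P)-26(1+\varsigma)\ge0,$$
*then $\mathbb E_Q\,m\ge y$. When $P=\mathcal N(0,I)$ and $Q=\mathcal N(w,\Sigma)$, we have $\varsigma^2=w^\top\Sigma w+\frac12\|\Sigma-I\|^2$.*

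*Proof.* The formula for $\varsigma^2$ is the variance of a Gaussian quadratic form. Let $Z=m-\mathbb E_Q\,m$. Gaussian hypercontractivity states that $\|Z\|_{L^4}\le3\|Z\|_{L^2}$ for polynomials of degree at most two (Janson, 1997, Chapter 5). Hölder's inequality then gives $\mathbb E_Q|Z|\ge\|Z\|_{L^2}/9$. Since $Z$ is centered,
$$\tfrac12\mathbb E_Q|Z|=\mathbb E_Q\max\{-Z,0\}\le\|Z\|_{L^2}\,Q(Z\le0)^{1/2}.$$
Thus $Q(Z\le0)\ge1/324$, which also holds when $Z=0$.

Suppose that $\mathbb E_Q\,m<y$. Then $Q(m\le y)\ge1/324$. By Chebyshev's inequality, the log likelihood ratio exceeds $\mathrm{KL}+26\varsigma$ with $Q$-probability at most $1/676$. Hence $P(m\le y)\ge e^{-\mathrm{KL}-26\varsigma}/648$. For $y\ge0$ we have $\phi(y)\ge e^{-y}/2$, so
$$\rho\ge\frac{e^{-y-\mathrm{KL}-26\varsigma}}{1296}=\frac{e^{26}}{1296}\,\rho,$$
a contradiction. ∎

**Lemma F.2 (SGD bounds).** *Let $0\le\lambda\le1$ and $F(W)=\mathcal R(W)+\frac\lambda2\|W\|^2+e^{-1/\sigma^2}$. For large $d$, every deterministic $V$, and all $0\le T'\le T$ and $1\le n\le T$,*
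$$\mathbb E\|W_T-V\|^2\le\mathbb E\|W_{T'}-V\|^2+2\eta TF(V),\tag{F.1}$$
$$\mathbb EF(W_T)\le(e^3n)^{C\eta}\Big(F(V)+\frac{\mathbb E\|W_{T-n}-V\|^2}{2\eta n}\Big).\tag{F.2}$$
*If $\log(\eta n)=O(d)$, the prefactor in (F.2) is $1+o(d^{-2})$.*

*Proof.* **Step 1: bound the gradient.** The gradient of the loss on one prompt is $\sum_{j\ne J}p_j(h_j-h_J)x^\top$. Its norm is at most $(1-p_J)G$, where $G=2\|x\|\max_j\|h_j\|$ has bounded moments. By Gaussian concentration and Cauchy–Schwarz, there is a constant $G_0$ with $\mathbb E[G^2\mathbf 1\{G>G_0\}]\le e^{-1/\sigma^2}$.

Since $(1-p_J)^2\le\min\{1,-\log p_J\}$, the mean squared gradient is at most $G_0^2\mathcal R(W)+e^{-1/\sigma^2}$. Jensen's inequality extends this bound to batches. After adding $\lambda W$, the update direction is an unbiased estimate of $\nabla F(W)$ with second moment at most $LF(W)$, for a constant $L$.

**Step 2: compare with $V$.** Put $\epsilon=\eta L/2\le1/2$ and $f_t=\mathbb EF(W_t)$. Convexity of $F$ gives
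$$\mathbb E\|W_{t+1}-V\|^2\le\mathbb E\|W_t-V\|^2-2\eta\big((1-\epsilon)f_t-\mathbb EF(V)\big).\tag{F.3}$$
This also holds for $V=W_i$ with $i\le t$. Summing (F.3) and using $f_t\ge0$ proves (F.1).

**Step 3: pass to the last iterate.** Let $\bar f_i$ be the average of $f_i,\dots,f_T$. Summing (F.3) from $T-n$ to $T$ gives
$$(1-\epsilon)\bar f_{T-n}\le F(V)+\frac{\mathbb E\|W_{T-n}-V\|^2}{2\eta n}.$$
Summing from $i$ to $T$ with $V=W_i$ gives $(1-\epsilon)\bar f_i\le f_i$. For $i<T$, it follows that
$$(T-i)\bar f_{i+1}=(T-i+1)\bar f_i-f_i\le(T-i+\epsilon)\bar f_i.$$
Therefore
$$f_T\le\bar f_{T-n}\prod_{j=1}^n(1+\epsilon/j)\le(en)^\epsilon\bar f_{T-n}.$$
Together with $(1-\epsilon)^{-1}\le e^{2\epsilon}$, this proves (F.2). Finally, if $\log(\eta n)=O(d)$, then $\eta\log(e^3n)=O(\eta d)+\eta\log(1/\eta)=o(d^{-2})$. ∎
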